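# Efficient experimentation with costly communication in exponential bandit games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the three games of costly communication that Marlats and Ménager [2011] built on the exponential bandit model. Players pay a flow cost $c>0$ over sessions of length $\Delta$, and we consider Nash equilibria, Markov or not. When $N$ players pay to exchange information, we compute for every prior the supremum of the average payoff over $\Delta$ and over pure equilibria. It does not depend on $c$, and one short meeting suffices to approach it. Provided some experimentation is socially desirable, the first best can be approached if and only if the prior reaches an explicit threshold, even when mixed strategies are allowed. When two players pay to buy information and the prior is strictly above this threshold, pure equilibria approach the first best if and only if $c$ is at least half the opportunity cost of experimenting at the cooperative cut-off. When two players pay to give information, no pure equilibrium involves communication.

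## 1 Introduction

Consider laboratories that test the same new technique. Each would like to know whether another has made it work, but finding out takes a meeting or a visit, and these are expensive. The expense hinders the spread of information. It also makes it harder for a laboratory to stand by while the others do the testing.

Keller, Rady and Cripps [2005] (KRC hereafter) analyze this problem when actions and outcomes are public. In their symmetric Markov equilibrium, players free-ride and never experiment beyond the belief at which a single agent stops. Marlats and Ménager [2011] (MM hereafter) make players pay a flow cost $c$ to exchange, to buy, or to give information. In the first two games they construct Markov equilibria in which a moderate cost reduces free-riding and speeds up learning. These gains do not carry over to payoffs, which decrease with $c$, and communication disappears when $c$ is large.

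We ask how much costly communication can achieve. In MM's Bellman equations, a belief moves only with the outcomes that the player sees. We let players also draw Bayesian inferences from each other's behavior, and we allow history-dependent strategies. To make play well defined, decisions to communicate hold for sessions of length $\Delta$. Our constructions use short sessions, and our upper bounds hold for all $\Delta$. We obtain three results.

1. When $N$ players pay to exchange information, we find the supremum of pure equilibrium average payoffs at every prior and every cost. At every prior above the single-agent cut-off, it strictly exceeds the payoff of KRC's symmetric equilibrium. It equals the first best from an explicit threshold $\hat p$ on. Between the cooperative cut-off and $\hat p$, even mixed equilibria stay away from the first best.
2. When two players pay to buy information and the prior exceeds $\hat p$, pure equilibria approach the first best exactly when $c\ge c^*$, for an explicit $c^*>0$. Thus in this game efficiency in pure strategies requires that observation be expensive enough.
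3. When two players pay to give information, MM's impossibility result extends to all pure strategies.

The closest later work is Marlats and Ménager [2021]. With two players and costly observation that cannot be resumed once stopped, they construct symmetric Markov equilibria that pay more than KRC's. Players in those equilibria use only part of their resource for experimentation once observation begins. Our second result reaches the first best, also with one spell of observation per player, and identifies the costs for which this is possible.

The idea that postponing disclosure encourages experimentation is not ours. Heidhues, Rady and Strack [2015] use it to obtain efficiency for sufficiently optimistic priors, with public actions and free cheap talk. A silent phase followed by disclosure also appears in a working paper by Bimpikis and Drakopoulos. Renault, Solan and Vieille [2025] study public actions and private outcomes without messages. There the safe arm serves as a report of failure, and a player may feign success to make the other experiment; Section 5 uses both ideas. Unlike Heidhues et al. and Renault et al., we hide actions as well as outcomes, so that players can shirk unseen, as in Bonatti and Hörner [2011], and must be willing to pay for every contact.

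Sections 2 and 3 present the model. Sections 4, 5 and 6 treat the three games. Section 7 draws the welfare consequences, and Section 8 lists what remains open.

## 2 Strategic experimentation with exponential bandits

### 2.1 The model

There are $N\ge2$ players. At each date $t\geq 0$, player $i$ puts a fraction $k_i\in[0,1]$ of a unit resource on a risky arm $R$ and the rest on a safe arm $S$. The safe arm pays $s>0$ per unit. The risky arms are all good, with prior probability $p_0\in(0,1)$, or all bad. A bad arm pays nothing. A good arm produces lump sums, called breakthroughs, at rate $\lambda k_i$, independently across players, for a mean flow $gk_i$ with $g>s$. Payoffs are discounted averages at rate $r>0$. We choose the unit of time so that $\lambda=1$. The discount rate is then $\mu=r/\lambda$.

We represent a belief $p$ by its weighted *odds* $\frac{p(g-s)}{(1-p)s}$, and write $\ell$ for the prior odds. We represent a payoff $u$ by its *loss* $L$ relative to complete information:
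$$u=p_0g+(1-p_0)s-(1-p_0)s\,L .$$

### 2.2 Cooperative experimentation

KRC show that $n$ cooperating players with public information play $R$ until the odds fall to $\ell_n=\mu/(n+\mu)$, and then stop. Starting from odds $z$, their loss per player is
$$\Lambda_n(z)=z\quad(z\le \ell_n),\qquad \Lambda_n(z)=1-(1-\ell_n)(\ell_n/z)^{\mu/n}\quad(z\ge\ell_n).$$
So $\Lambda_1$ is the single-agent loss and $\Lambda_N$ is the first best. The quantity $z\Lambda_n'(z)$ equals $z$ below $\ell_n$ and $\ell_n(\ell_n/z)^{\mu/n}$ above. Hence
$$0<z\Lambda_n'(z)\le\min(z,\ell_n),\qquad \mu[z(1-k)+k]\ge\mu\Lambda_n(z)+nkz\Lambda_n'(z),\tag{1}$$
where the second inequality need only be checked at $k=0$ and $k=1$. Also,
$$\Lambda_n(ye^A)\ge y+y\,\frac{1-e^{-\mu A}}{\mu}\qquad(y\le\ell_n,\ A\ge0),\tag{2}$$
because the left side has derivative at least $ye^{-\mu A}$ in $A$.

If all players use $R$ until $T$, pool their results for free, and stop unless someone has succeeded, each loses
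$$J_\ell(T)=1-e^{-\mu T}(1-\ell e^{-NT}).$$
Let $T^*=\frac1N\log^+(\ell/\ell_N)$ and $\underline T=\frac1N\log^+(\ell/\ell_1)$. The function $J_\ell$ decreases strictly on $[0,T^*]$, and $J_\ell(T^*)=\Lambda_N(\ell)$. Comparing the formulas gives
$$J_\ell(\underline T)\le\Lambda_1(\ell),\quad\text{strictly if }\ell>\ell_1.\tag{3}$$

## 3 Strategic communication

Time is divided into sessions $[0,\Delta),[\Delta,2\Delta),\dots$ At the start of each, player $i$ chooses $q_i\in\{0,1\}$, and he pays the flow $cq_i$ throughout the session, where $c>0$. He sees his own breakthroughs at once and can change $k_i$ at any time. Information about the others arrives at the end of the session. It consists of their allocations (up to null sets) and their breakthroughs *during that session only*.

- **Paying to exchange information (PTEI).** Everybody receives this information if all $N$ players paid. Otherwise nobody does.
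- **Paying to buy information (PTBI)**, with $N=2$. A player receives it if he paid.
- **Paying to give information (PTGI)**, with $N=2$. A player receives it if his opponent paid.

Nothing else is observed. Strategies are measurable functions of private histories, and *equilibrium* means Nash equilibrium. Put $c_B=c/s$, $c_G=c/(g-s)$ and $\kappa=1-e^{-\mu\Delta}$. With $E_B$ and $E_G$ the expectations in the bad and good states,
$$L_i=E_B\int_0^\infty\mu e^{-\mu t}(k_i+c_Bq_i)\,dt+\ell\,E_G\int_0^\infty\mu e^{-\mu t}(1-k_i+c_Gq_i)\,dt .$$
We call the terms in $q_i$ the *fees*. For given $c$ and $\ell$, a class of equilibria *approaches the first best* if the infimum of the average loss, over $\Delta>0$ and over the class, is $\Lambda_N(\ell)$.

Given a pure profile, $k_i(t)$ now denotes player $i$'s allocation as long as nobody has had a breakthrough, and $X(t)=\sum_i\int_0^tk_i$. For a mixed profile these are random. Player $i$'s *delay loss* is the part of $L_i$ due to his use of $S$ after the first breakthrough of any player. Splitting the loss at that breakthrough shows that the average loss equals the average of fees and delay losses, plus the expectation of
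$$P(X)=\int_0^\infty\mu e^{-\mu t}\Big[\ell e^{-X}\Big(1-\frac{X'}N\Big)+\frac{X'}N\Big]dt .$$

**Lemma 1.** *(a) $P(X)\ge\Lambda_N(\ell)$. If $X(\infty)\le NT$ with $T\le T^*$, then $P(X)\ge J_\ell(T)$.*

*(b) Suppose that the average loss tends to $\Lambda_N(\ell)$ along a sequence of profiles, with arbitrary session lengths. Then fees and delay losses tend to $0$, and $E\int_0^\infty e^{-\mu t}|k_i-\mathbf 1_{[0,T^*]}|\,dt\to0$. In particular each $L_i\to\Lambda_N(\ell)$.*

*Proof.* Integration by parts gives
$$P(X)=\int_0^\infty\mu e^{-\mu t}\varphi(X(t))\,dt-\frac{\mu\ell}N,\qquad \varphi(x)=\Big(1+\frac\mu N\Big)\ell e^{-x}+\frac{\mu x}N .$$
The function $\varphi$ is strictly convex, and its minimum on $[0,\infty)$ is at $NT^*$. Since $X(t)\le Nt$, pointwise minimization gives (a). In (b), the nonnegative excess terms must all vanish. So $X(t)\to N\min(t,T^*)$ in measure, and locally uniformly in probability because $X$ is $N$-Lipschitz. As $0\le k_i\le1$, the claim on $k_i$ follows. ∎

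In a pure profile, a player has only one possible history in the bad state. We call any departure from it *news*. News proves that the arm is good, so a best response then plays $R$ and pays for no further session, almost surely. Against pure strategies we may therefore restrict attention to *plans* $(k(t),q(t))$, followed until news arrives. Let $z(t)$ be the player's odds absent news, that is, $\ell$ times the good-state probability of no news by $t$. His loss is
$$\int_0^\infty\mu e^{-\mu t}\big[z(1-k)+k+q(c_B+c_G\bar z)\big]dt,\tag{4}$$
where $\bar z(t)\ge z(t)$ is the value of $z$ at the start of the current session.

**Lemma 2.** *In a pure equilibrium of any of the three games, each plan pays for finitely many sessions.*

*Proof.* Suppose that a plan pays for the session starting at $t$. The player could instead stop paying for good and follow $k(\cdot)$ whatever he observes. Evaluated at $t$, this saves at least $\kappa c_B$ in fees and adds at most $z(t)-z(\infty)$ to the rest of the loss. It is profitable for large $t$. ∎

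## 4 Paying to exchange information (PTEI)

A successful player has no reason to pay, so his absence reveals his success. One short meeting can therefore transmit the result of a long period of experimentation. The difficulty is that players may shirk while they wait for it.

### 4.1 Best responses

Suppose that everybody experiments until a meeting at $T$. Relative to its cost in the bad state, the last unit of experimentation is worth
$$H_\ell(T)=\ell e^{-T}+\ell e^{-NT}/\mu .$$
The first term is the current gain. The second is the value of a success that no other player would have supplied. Let $\hat T=\hat T(\ell)$ solve $H_\ell(\hat T)=1$ if $\ell\ge\ell_1$, and let $\hat T=0$ otherwise. If $\ell>\ell_1$, then $H_\ell(\underline T)>\ell_1(1+1/\mu)=1$, so $\hat T>\underline T$. For $\ell>\ell_N$, substituting $\ell e^{-NT^*}=\ell_N$ shows that
$$\hat T\ge T^*\iff H_\ell(T^*)\ge1\iff \ell\ge\hat\ell:=\frac{\mu}{N+\mu}\Big(\frac{N-1+\mu}{\mu}\Big)^{N/(N-1)}.\tag{5}$$
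We write $\hat p$ for the belief whose odds are $\hat\ell$.

In the *one-meeting profile* with date $T$, a player without news plays $R$ on $[0,T)$, pays only for the session $[T-\Delta,T)$, and plays $S$ from $T$ on.

**Proposition 1 (One meeting).** *Let $\ell>\ell_1$, and let $T\in[\underline T,\hat T]$ be a multiple of $\Delta$ such that $J_\ell(T)+\kappa(c_B+c_G\ell)\le\Lambda_1(\ell)$. Then the one-meeting profile is an equilibrium, and each player loses at most $J_\ell(T)+\kappa(c_B+c_G\ell)$.*

*Proof of Proposition 1.* A player who attends learns at $T$ whether anybody has succeeded. This gives the bound on the loss. Paying for any other session is useless. A plan that skips the meeting loses at least $\Lambda_1(\ell)$.

Consider a plan that attends. Let $a(t)=\int_0^t(1-k)$ be the amount shirked, and put $A=a(T)$, $y=\ell e^{-NT}\le\ell_1$ and $\zeta=\ell e^{-T}$. Shirking can only raise the expected fee. After the meeting the player is alone, with odds $ye^A$ absent news. By (2), his continuation loss rises by at least $y(1-e^{-\mu A})/\mu$.

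Before $T$ his odds are $z=\zeta e^{v}$, where $v=T-t+a(t)\ge0$. Evaluated at $T$, shirking saves
$$\int_0^Te^{\mu(T-t)}\mu(1-z)a'\,dt=\int_0^T\mu e^{\mu v}(1-\zeta e^v)\,e^{-\mu a}a'\,dt .$$
Since $H_\ell(T)\ge1$, we have $\mu(1-\zeta)\le y\le\ell_1$, and so $\zeta\ge\ell_1$. Hence $\mu e^{\mu v}(1-\zeta e^v)$ decreases on $v\ge0$ and is at most $y$. The saving is at most $y(1-e^{-\mu A})/\mu$, so the deviation is not profitable. ∎

### 4.2 Equilibria

Players could also meet repeatedly, monitor one another, take asymmetric roles, or pause before a meeting. In pure strategies, none of these devices raises the supremum of the average payoff.

**Proposition 2 (Best equilibrium payoff).** *Fix $N\ge2$, $c>0$ and $\ell>0$ in the PTEI game, and let $T^\circ=\min(\hat T,T^*)$.*

*(i) For every $\Delta$, every pure equilibrium has average loss at least $J_\ell(T^\circ)$.*

*(ii) For all small $\Delta$, there is a symmetric pure equilibrium with at most one meeting and with loss $J_\ell(T^\circ)+O(\Delta)$.*

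*(iii) Let $\ell>\ell_N$. If $\ell\ge\hat\ell$, pure equilibria approach the first best. If $\ell<\hat\ell$, even mixed equilibria do not.*

*Proof of Proposition 2.*

**Part (i).** If $\ell\ge\hat\ell$, Lemma 1(a) applies. Assume $\ell<\hat\ell$, so that $\hat T\le T^*$ at $\ell$ and at all lower odds.

Call a session a *meeting* if all plans pay for it. Nobody pays for another session, since the payment would have no effect. By Lemma 2 there are finitely many meetings. At the end of a meeting, a player is without news exactly when nobody has had a breakthrough.

*Step 1: a reduction.* Let $t_0$ be $0$ or the end of a meeting, and let $\ell'=\ell e^{-X(t_0)}$. It suffices to find such a $t_0$ with
$$\ell'\ge\ell_1\quad\text{and}\quad\text{average continuation loss}\ \ge J_{\ell'}(\hat T(\ell')).\tag{6}$$
Indeed, the average loss is then at least $P(\tilde X)$, where $\tilde X$ follows $X$ until $t_0$, grows at rate $N$ for a time $\hat T(\ell')$, and then stops. Moreover,
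$$H_\ell\big(X(t_0)/N+\hat T(\ell')\big)\ge H_{\ell'}(\hat T(\ell'))=1 .$$
So $\tilde X(\infty)\le N\hat T(\ell)$, and Lemma 1(a) concludes.

If there is no meeting, each loss is at least $\Lambda_1(\ell)\ge J_\ell(\underline T)\ge J_\ell(\hat T)$. Otherwise, let $y$ be the odds after the last meeting. If $y\ge\ell_1$, the same inequalities at $y$ give (6). There remains the case $y<\ell_1$.

*Step 2: the last phase.* Let $t_0$ be the end of the preceding meeting, or $0$ if there is none. Restart the clock at $t_0$, and let the last meeting end at $D$. Before $D$, player $i$ has odds $z_i(t)=\ell'\exp(-\int_0^tk_i)$, and his allocation does not affect what the others do. He therefore chooses $k_i$ to minimize
$$\int_0^D\mu e^{-\mu t}[z_i(1-k_i)+k_i]\,dt+e^{-\mu D}y+e^{-\mu(D-\Delta)}\kappa\big(c_B+c_Gz_i(D-\Delta)\big),\tag{7}$$
where $y=\ell'\exp(-\sum_j\int_0^Dk_j)$. Define
$$\Gamma_i(t)=\int_t^D\mu e^{-\mu(\xi-t)}z_i(1-k_i)\,d\xi+e^{-\mu(D-t)}y+\mathbf 1_{t<D-\Delta}\,e^{-\mu(D-\Delta-t)}\kappa c_Gz_i(D-\Delta),$$
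and $m_i=\mu(z_i-1)+\Gamma_i$. The derivative of (7) with respect to $k_i(t)$ is $-e^{-\mu t}m_i(t)$. So, almost everywhere, $k_i=1$ where $m_i>0$ and $k_i=0$ where $m_i<0$.

At any $t<D$ the player could switch to $S$ for good and pay for no new session. His continuation loss would be $z_i(t)$, apart from any fee already committed. Hence
$$\Gamma_i(t)+\int_t^D\mu e^{-\mu(\xi-t)}k_i\,d\xi\le z_i(t).\tag{8}$$
Now $m_i'=\mu(\Gamma_i-z_i)$ almost everywhere, and the only jump of $m_i$ is downward. Let $x_i$ be the essential supremum of the dates in $[0,D]$ with $k_i>0$, or $0$ if there are none. By (8), $m_i$ decreases strictly on $[0,x_i)$. It is nonnegative at dates arbitrarily close to $x_i$ from the left. Thus $m_i>0$ and $k_i=1$ on $[0,x_i)$, while $k_i=0$ afterwards.

Suppose $x_i<x_j$, and take $t\in(x_i,x_j)$. From $t$ on we have $z_i>z_j$ and $1-k_i\ge1-k_j$. So $m_i(t)>m_j(t)>0$, which contradicts $k_i=0$ on this interval. All the $x_i$ therefore equal some $x$. If $x$ were $0$, the meeting would reveal nothing and a player would skip it. So $x>0$. Then $0<m_i(0)\le(1+\mu)\ell'-\mu$ by (8), that is, $\ell'>\ell_1$.

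*Step 3: the bound.* Put $t=\hat T(\ell')$. If $x\le t$, then since $z_i\ge y=\ell'e^{-Nx}$, expression (7) is at least $J_{\ell'}(x)\ge J_{\ell'}(t)$. If $x>t$, then $m_i(t)>0$ gives
$$\Gamma_i(t)>\mu(1-\ell'e^{-t})=\ell'e^{-Nt}.$$
So (7) is at least $1-e^{-\mu t}+e^{-\mu t}\Gamma_i(t)>J_{\ell'}(t)$. In both cases (6) holds.

**Part (ii).** If $\ell\le\ell_1$, let nobody pay or experiment. If $\ell>\ell_1$, then $T^\circ>\underline T$. Take the largest multiple $T$ of $\Delta$ with $T\le T^\circ$. By (3), Proposition 1 applies for small $\Delta$.

**Part (iii).** The first assertion follows from (ii) and (5). Let $\ell_N<\ell<\hat\ell$, and suppose that the average loss tends to $\Lambda_N(\ell)$ along a sequence of possibly mixed equilibria. Fix $\varepsilon\in(0,T^*)$ and let $I=[T^*-\varepsilon,T^*]$.

Player 1 deviates as follows. He runs a copy of his equilibrium strategy and obeys it, with one exception. If he has had no breakthrough by $T^*-\varepsilon$, then at the dates in $I$ at which the copy does not pay, he plays $S$ and tells the copy that its allocation produced no breakthrough. Nobody observes him at these dates.

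Consider the fictitious play of the copy and the other players. In the bad state it has the equilibrium law. In the good state, breakthroughs of intensity at most $1$ are suppressed on a predictable set of length at most $\varepsilon$. Its law thus has density at most $e^\varepsilon$ with respect to the equilibrium law. By Lemma 1(b), the copy's fees and delay loss still tend to $0$. Since $c>0$ is fixed, so does the expected time in $I$ for which it pays.

Using the limit of the allocations in Lemma 1(b), the limit superior of the deviator's loss is at most
$$1-e^{-\mu(T^*-\varepsilon)}+\ell e^{-(T^*-\varepsilon)}\big(e^{-\mu(T^*-\varepsilon)}-e^{-\mu T^*}\big)+e^{-\mu T^*}\ell_Ne^{\varepsilon}.$$
This equals
$$\Lambda_N(\ell)+\varepsilon\mu e^{-\mu T^*}\big(H_\ell(T^*)-1\big)+O(\varepsilon^2),$$
which by (5) is below $\Lambda_N(\ell)$ for small $\varepsilon$. But his equilibrium loss tends to $\Lambda_N(\ell)$, a contradiction. ∎

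## 5 Paying to buy information (PTBI)

Let $N=2$. Payments are now invisible, so a player can report failure only by using $S$ while he is watched. This creates a new temptation. He can feign success, so that his opponent plays $R$ forever, and then watch the opponent's outcomes. Whether this pays depends on the position of $c$ relative to
$$c^*=\frac{s(g-s)}{2(g-s)+\mu g}=\frac{s-gp_2^*}{2},$$
where $p_2^*$ is the cooperative cut-off belief, whose odds are $\ell_2$. The condition $c\ge c^*$ is equivalent to $\mu(c_B+c_G\ell_2)\ge\ell_2$. It implies
$$\mu(c_B+c_Gz)\ge\min(z,\ell_2)\quad\text{for all }z>0.\tag{9}$$

### 5.1 Best responses

The first lemma bounds the gain from watching an opponent who always plays $R$.

**Lemma 3.** *Let $c\ge c^*$ and $y(t)=y_0\exp(-\int_0^t(k+q))$. Then*
$$\int_0^\infty\mu e^{-\mu t}\big[y(1-k)+k+q(c_B+c_Gy)\big]dt\ \ge\ \Lambda_2(y_0)+\int_0^\infty e^{-\mu t}k\,y\Lambda_2'(y)\,dt .$$

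*Proof.* By (1) and (9), the integrand on the left is at least
$$e^{-\mu t}\big[\mu\Lambda_2(y)+(2k+q)y\Lambda_2'(y)\big]=-\frac{d}{dt}\big[e^{-\mu t}\Lambda_2(y)\big]+e^{-\mu t}k\,y\Lambda_2'(y).$$
Integrating gives the result. ∎

The second lemma bounds the gain from combining shirking with watching. Let $\ell>\hat\ell$, which for two players means $\ell e^{-T^*}>\frac{1+\mu}{2+\mu}$. Since also $\sqrt{\ell_2}>\ell_1$, we can fix $\eta,\varepsilon>0$ such that
$$\ell e^{-T^*-\varepsilon}\ge e^{\eta}\,\frac{1+\mu}{2+\mu},\qquad e^{-\varepsilon}\sqrt{\ell_2}\ge\ell_1,\qquad \rho:=\ell_2e^{-\mu\eta}<\ell_2e^{-2\varepsilon}.\tag{10}$$

**Lemma 4.** *Let $d\in[T^*,T^*+\varepsilon]$ and $w\ge0$. Let $a$ be absolutely continuous with $a(0)=0$ and $0\le a'\le1$, and suppose $z(t)\ge\ell e^{-t+a(t)-\min(w,t)}$ on $[0,d)$. Put $\alpha=(1-e^{-\mu a(d)})/\mu$ and $\omega=(e^{\mu w}-1)/\mu$. Then*
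$$\int_0^de^{\mu(d-t)}\mu(1-z)a'\,dt\le\rho(\alpha+\omega).$$

*Proof.* Only the set $Z=\{t<d:z(t)<1\}$ contributes positively. Let $\beta=\int_Za'$ and $b=e^{-\mu\beta}$. Since $z\ge\ell e^{-2t}$, we have $\beta\le T^*+\varepsilon-\frac12\log\ell=\varepsilon-\frac12\log\ell_2$. So $b\ge\ell_1^\mu$ by (10).

Put $v=d-t+a(t)-w+\eta$, and note that $v\ge a(d)-w\ge\beta-w$. By (10), $z\ge\frac{1+\mu}{2+\mu}e^v$. The integrand is therefore at most $\rho e^{\mu w}f(v)e^{-\mu a}a'$, where
$$f(v)=e^{\mu v}+(1+\mu)e^{\mu v}(1-e^v).$$
On $v\ge0$, $f$ decreases from $f(0)=1$. The second term of $f$ has maximum $\ell_1^\mu$, so $f\le1+b$ on $v<0$. Also $\int_Ze^{-\mu a}a'\le(1-b)/\mu$.

If $w\le\beta$, then $v\ge0$ and the integral is at most $\rho e^{\mu w}(1-b)/\mu$. If $w>\beta$, it is at most $\rho e^{\mu w}(1-b^2)/\mu$, and $e^{\mu w}b>1$. In both cases it is at most $\rho(e^{\mu w}-b)/\mu\le\rho(\omega+\alpha)$. ∎

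### 5.2 Equilibria

**Proposition 3 (The costs that permit efficiency).** *Consider the two-player PTBI game with $c>0$ and $\ell>\ell_2$.*

*(i) If $\ell>\hat\ell$ and $c\ge c^*$, then for all small $\Delta$ there is a pure equilibrium in which each player pays for at most one session and loses $\Lambda_2(\ell)+O(\Delta)$.*

*(ii) If $\ell<\hat\ell$ or $c<c^*$, pure equilibria do not approach the first best.*

*Proof of Proposition 3.*

**Part (i).** Let $T$ be the smallest multiple of $\Delta$ with $T\ge T^*+\Delta$. Call $[T-\Delta,T)$ the *question* and $[T,T+\Delta)$ the *answer*. After a breakthrough of his own, a player plays $R$ forever and pays for no further session. Otherwise he acts as follows.

- Player 1 plays $R$ until $T+\Delta$, except that he plays $S$ during the question. He pays only for the answer. If he sees $S$ throughout it, he then plays $S$ forever. If not, he plays $R$ forever.
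- Player 2 plays $R$ until $T$ and pays only for the question. If he sees $S$ throughout it, he then plays $S$ forever. If not, he plays $R$ forever.

Each loses $\Lambda_2(\ell)+O(\Delta)$. Fix a plan of one player against the other's strategy. All $O(\cdot)$ terms below are uniform over plans.

Let $\tau\le\infty$ be the end of the first paid session in which, absent news, he sees the opponent play $S$. Before $\tau$ he learns only the outcomes that he watches, so
$$z(t)\ge\ell\exp\Big(-\int_0^t(k+q)\Big)\qquad(t<\tau).\tag{11}$$
A plan with $\tau<\infty$ has one of three types.

| Type | Player | Date | Session in which he must play $S$ | Opponent's experimentation revealed at $\tau$ |
|---|---|---|---|---|
| I | 1 | $\tau\ge T+\Delta$ | the question | $T$ |
| II | 2 | $\tau=T$ | none | $T-\Delta$ |
| III | 2 | $\tau\ge T+2\Delta$ | the answer | $T$ |

The *simple plan* of a given type and date plays $R$ until $\tau$ outside the required session, pays only for the session ending at $\tau$, and then stops. For all three types, its final odds are $y=\ell e^{\Delta-\tau-T}\le\ell_2$. The prescribed plans are the simple plan of type I with $\tau=T+\Delta$ and the simple plan of type II.

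*Step 1: if $\tau\le T^*+\varepsilon$, the simple plan of the same type and date does at least as well.* Let $k^\circ$ be the simple plan's allocation, and let $a(t)=\int_0^t(k^\circ-k)$, which is nondecreasing on $[0,\tau]$. Let $w$ be the time paid for before $\tau-\Delta$. Define $\alpha$ and $\omega$ as in Lemma 4, with $d=\tau$. We compare the two losses (4), evaluated at $\tau$.

- Shirking saves at most $\rho(\alpha+\omega)$. Lemma 4 applies because, by any date $t<\tau$, he has seen at most $\min(w,t)$ units of the opponent's experimentation.
- The extra sessions cost at least $y\omega$. Indeed $z\ge y$ before $\tau$, so by (9) their flow cost is at least $y$, and $\int e^{\mu(\tau-t)}dt\ge\omega$ over any subset of $[0,\tau]$ of measure $w$.
- Watching lowers the odds before $\tau$ by at most $\ell w$. So the loss in the required session and the fee for the session ending at $\tau$ fall by at most $O(\Delta)w$.
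- The odds at $\tau$ are $ye^{a(\tau)}$. Each later paid session reveals at most $\Delta$ further units of experimentation: either the opponent plays $R$ forever, or at most $\Delta$ units remain undisclosed. By Lemma 3 and (2), the continuation loss is at least $y+y\alpha$, against $y$ for the simple plan.

The excess loss is thus at least $(y-\rho)(\alpha+\omega)-O(\Delta)w$. Here $y\ge\ell e^{-2\tau}\ge\ell_2e^{-2\varepsilon}>\rho$ and $\omega\ge w$. So the excess is nonnegative for small $\Delta$.

*Step 2: among simple plans with $\tau\le T^*+\varepsilon$, the prescribed ones are best.* Apart from the fee and a correction for the required session, a simple plan loses
$$Q(\tau)=1-e^{-\mu\tau}(1-\ell e^{\Delta-\tau-T}),\qquad\text{with}\quad Q'(\tau)=e^{-\mu\tau}\big(\mu-(1+\mu)y\big)\ge e^{-\mu\tau}\ell_2 .$$
For types I and III, the correction does not depend on $\tau$, and the fee $\kappa e^{-\mu(\tau-\Delta)}(c_B+c_G\ell e^{2\Delta-\tau})$ has derivative $O(\Delta)$. So the earliest date is best within each type. This settles the case of player 1.

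For player 2, compare type III at $\tau=T+2\Delta$ with type II. The fees differ by $O(\Delta^2)$, so the excess loss is
$$Q(T+2\Delta)-Q(T)+\kappa e^{-\mu T}(\ell e^{-T}-1)+O(\Delta^2)=\Delta e^{-\mu T^*}\big[2\ell_2-\mu(1-\ell e^{-T^*})\big]+O(\Delta^2).$$
The bracket exceeds $\ell_2$ because $\ell>\hat\ell$.

*Step 3: plans with $T^*+\varepsilon<\tau\le\infty$ are worse than the prescribed ones.* For small $\Delta$, such a plan is not of type II. Now let $a(t)=\int_0^t(1-k)$ and $w=\int_0^{T^*}q$, and define $\alpha$ and $\omega$ with $d=T^*$. On $[0,T^*]$ we have $z\ge\ell_2$. By (9), (11) and Lemma 4, the loss on that interval is at least
$$1-e^{-\mu T^*}+e^{-\mu T^*}\big[\ell_2\omega-\rho(\alpha+\omega)\big].$$

For $t\ge T^*$, put $y(t)=\ell_2\exp\big(a(T^*)-\int_{T^*}^t(k+q)\big)\le\ell$. Before $\tau$, (11) gives $z\ge ye^{T^*-w}\ge y$. From $\tau$ on, $z\ge ye^{-2\Delta}$, because the opponent experiments for only $T<T^*+2\Delta$ units in all. Replace $z$ by $y$ in (4), keep the surplus on $[T^*,T^*+\varepsilon]$, and apply Lemma 3 and (2). The total loss $L$ satisfies
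$$e^{\mu T^*}\big(L-\Lambda_2(\ell)\big)\ge(\ell_2-\rho)(\alpha+\omega)+\int_{T^*}^{T^*+\varepsilon}e^{-\mu(t-T^*)}\Big[\mu y(e^{T^*-w}-1)(1-k)+k\,y\Lambda_2'(y)\Big]dt-O(\Delta).$$
The first two terms are nonnegative. If $w\ge T^*/2$, the first is bounded below by a positive constant. If $w<T^*/2$, the second is, since $y\in[\ell_2e^{-2\varepsilon},\ell]$ on its range of integration. So for small $\Delta$, $L$ exceeds the prescribed loss $\Lambda_2(\ell)+O(\Delta)$. This proves (i).

**Part (ii).** Suppose that the average loss tends to $\Lambda_2(\ell)$ along a sequence of pure equilibria. By Lemma 1(b), the time that the plans pay for in any bounded interval tends to $0$.

If $\ell<\hat\ell$, use the deviation of Proposition 2(iii), with player 1 shirking at the dates in $I$ at which player 2's plan does not pay. Player 2 never watches at these dates, so the same contradiction follows.

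Now let $c<c^*$, and fix a new $\varepsilon\in(0,T^*)$. Call a session a *signal* of player $i$ if the plan of his opponent $j$ pays for it and $k_i$ is not almost everywhere $1$ in it. Let $\theta_i$ be the essential infimum of the dates after $T^*-\varepsilon$ at which $i$ experiments unobserved. Then $\theta_i$ lies in a session that $j$ does not watch, and $\theta_i\to T^*-\varepsilon$. Let $\sigma_i$ be the first signal of $i$ that starts after $\theta_i$.

Eventually $\sigma_i$ exists and ends before $T^*+\varepsilon$. To see this, suppose the contrary along a subsequence, and consider the following event. Player $i$'s first breakthrough falls in $(T^*-\varepsilon/2,T^*)$, and before $T^*+\varepsilon$ player $j$ neither has a breakthrough nor sees one. In the good state its probability is bounded away from $0$. On this event, $j$ has no news before $T^*+\varepsilon$, since $i$'s switch to $R$ is visible only in a signal. As $k_j\to0$ on $[T^*,T^*+\varepsilon]$, player $j$'s delay loss does not vanish, contrary to Lemma 1(b). Since $\sigma_i$ is a paid session in a bounded interval, we also obtain $\Delta\to0$.

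Label the players so that $\sigma_2$ is not earlier than $\sigma_1$, and let $\sigma_2$ end at $\tau$. Absent news, let player 2 follow his plan until $\tau$, except that he plays $R$ throughout $\sigma_2$. What player 1 then observes also occurs in equilibrium, after an unobserved breakthrough of player 2 between $\theta_2$ and $\sigma_2$. It is news to him, so he plays $R$ forever.

Player 2 has watched $\sigma_1$. Absent news, he knows at $\tau$ that player 1 had no breakthrough before $T^*-\varepsilon$. His odds are therefore $\ell_2+O(\varepsilon)+o(1)$. From $\tau$ on, let him play $S$ and watch for a time $d$, rounded to whole sessions, switching to $R$ if he sees a breakthrough. By (4), his continuation loss is $\ell_2-\gamma+O(\varepsilon)+o(1)$, where
$$\gamma=\int_0^de^{-\mu t}\big[\ell_2e^{-t}-\mu(c_B+c_G\ell_2e^{-t})\big]dt .$$
Because $c<c^*$, we can choose $d$, independently of $\varepsilon$, so that $\gamma>0$. His loss before $\tau$ is $1-e^{-\mu T^*}+O(\varepsilon)+o(1)$. His total loss is thus
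$$\Lambda_2(\ell)-e^{-\mu T^*}\gamma+O(\varepsilon)+o(1).$$
For small $\varepsilon$ this is eventually below his equilibrium loss, a contradiction. ∎

## 6 Paying to give information (PTGI)

MM rule out communication by backward induction from a last date of communication. Lemma 2 supplies such a date for arbitrary pure strategies.

**Proposition 4.** *For all $c,\Delta>0$, nobody pays on the path of a pure equilibrium of the two-player PTGI game, and each player loses $\Lambda_1(\ell)$.*

*Proof of Proposition 4.* Otherwise, by Lemma 2, there is a last session for which some plan pays. By cancelling this payment, the payer changes nothing that he learns up to the end of that session. He would have learned nothing from his opponent afterwards. So he can keep the same allocations and save the fee, a contradiction. Each player therefore faces the single-agent problem. ∎

## 7 Welfare results

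### 7.1 Speed of learning

MM measure speed by the date at which experimentation ends when the arm is bad. For $\ell>\ell_1$, this date is infinite in KRC's symmetric equilibrium. MM find that a positive cost makes it finite, and that an intermediate cost is best within their family of equilibria. Once all pure equilibria are allowed, every positive cost is compatible with approaching the greatest possible speed.

**Proposition 5.** *Let $\ell>\ell_1$ and $c>0$ in the PTEI game. In no pure equilibrium does experimentation end before $\underline T$ in the bad state. For all small $\Delta$, there is a symmetric pure equilibrium in which it ends before $\underline T+\Delta$.*

*Proof of Proposition 5.* If experimentation ended before $\underline T$, each player's odds would stay at or above $\ell e^{-X(\infty)}>\ell_1$. After the last paid session, he would gain by experimenting alone. For the second claim, take the smallest multiple $T\ge\underline T$ of $\Delta$. Since $\underline T<\hat T$ and (3) is strict, Proposition 1 applies for small $\Delta$. ∎

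### 7.2 Payoffs

Let $\ell>\ell_1$. By Lemma 1(a), any profile in which the pooled odds $\ell e^{-X}$ never fall below $\ell_1$ has average loss at least $J_\ell(\underline T)$, even if communication is free. KRC's symmetric equilibrium is such a profile. Since $J_\ell(T^\circ)<J_\ell(\underline T)$, for every $c>0$ and small $\Delta$ the equilibrium of Proposition 2(ii) does strictly better than all of them, net of fees. It therefore also improves on MM's symmetric equilibria, whose payoffs their Proposition 10 places below KRC's.

As an example, take $N=2$, $r=\lambda$ and $g=2s$. The single-agent and cooperative cut-offs are $1/3$ and $1/4$, while $\hat p=4/7$ and $c^*=s/4$. For $p_0>4/7$, pure equilibria approach the first best at every positive cost if players pay to exchange information. If they pay to buy it, they do so exactly when $c\ge s/4$.

## 8 Discussion

**Session length.** Our constructions rely on the cost being a flow, as in MM, so that a short contact is cheap. For a fixed $\Delta$, Proposition 1 gives an explicit sufficient condition for equilibrium, and the bound of Proposition 2(i) still holds. We do not claim that this bound is then attained.

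**Off-path behavior.** The one-meeting equilibrium uses no threat: nobody pays after the meeting, and each player can then act as a single agent whatever he has seen. In Proposition 3(i), a player who sees $R$ throughout the session that he watches concludes by Bayes' rule that the arm is good. We let him react in the same way to an intermediate allocation, which is off the path. This reaction would not survive a restriction on beliefs like that of Renault, Solan and Vieille [2025], under which any use of $S$ reveals failure.

**Remaining questions.** In the PTEI game with $\ell_N<\ell<\hat\ell$, mixed equilibria stay away from the first best, but we do not know whether they can improve on $J_\ell(\hat T)$. In the PTBI game, we leave open the boundary case $\ell=\hat\ell$, $c\ge c^*$. We also leave open whether random inspections can restore efficiency when $c<c^*$ or $\ell<\hat\ell$.
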